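\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{{\bf R}}
\newcommand{\Cx}{{\bf C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\setlength{\parskip}{.12in}

\title{Menu Size, Payments, and Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual surplus extraction can always be carried out with a finite menu of contracts. We ask how large this menu must be when types lie in $[0,1]$, there are $n$ states, and beliefs satisfy probabilistic independence. With three states, $O(1/\eps)$ contracts hold rents below $\eps$, provided values are Lipschitz in beliefs. With four states there is no such rate: given any monotone function of $\eps$, there are smooth beliefs for which the menu needed to come within $\eps$ of the full expected surplus eventually exceeds it. For Lipschitz values and beliefs that are piecewise polynomial of degree $D\geq 2$, a power of $1/\eps$ suffices, but the worst-case exponent grows exponentially in $n$, with base between $(D+1)/2$ and $30D$. In both lower bounds values are uniformly distributed and an infinite menu collects the entire expected surplus. Similar lower bounds follow for the size of payments.
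\end{abstract}

\section{Introduction}

A designer who can write contracts on a variable correlated with an agent's type can often eliminate the agent's information rent. Cr\'emer and McLean (1985, 1988) showed this for finitely many types. For a continuum of types, McAfee and Reny (1992) showed that rents can be held below any $\eps>0$, as long as no type's belief is an average of the beliefs of other types. This condition is called probabilistic independence, and the conclusion is called virtual extraction. An attractive feature of their theorem is that finitely many contracts suffice for each $\eps$.

Lopomo, Rigotti, and Shannon (2021) examine the role of this finiteness. They prove that whenever an infinite menu achieves virtual extraction, a finite one does too, and that exact extraction can fail even with an infinite menu. For a finite state space they also construct the contracts, by showing that each type can be singled out through a finite sequence of bets, a property they call eventual detectability. These results suggest that a designer gives up little by using a finite menu. The menu is obtained by compactness, however, and comes with no bound on its size. A natural guess is that with one-dimensional types about $1/\eps$ contracts are enough, since the designer needs to know the agent's value only to within $\eps$.

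In this paper we show that this guess is right with three states and fails with four. Throughout, types lie in $[0,1]$ and satisfy probabilistic independence. With three states, and values that are $K$-Lipschitz as a function of beliefs, $\lceil 13K/\eps\rceil$ contracts suffice, whatever the geometry of the set of beliefs. With four states, under the same assumptions, the number of contracts can grow faster than any prescribed monotone function as $\eps\to0$, even for infinitely differentiable beliefs.

The four-state example uses a very flat function, so one might hope that menus are small for beliefs with a simple description. Our main result addresses this for beliefs on $n$ states that are piecewise polynomial of degree $D\geq2$. With Lipschitz values, a power of $1/\eps$ then suffices, with exponent at most $(30D)^{n+2}$. For each $D$ and $n\geq 7$ we construct beliefs for which the exponent is at least
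\[
\frac{D-1}{6}\left[\left(\frac{D+1}{2}\right)^{n-6}-1\right]-\frac12 .
\]
For piecewise cubic beliefs, each additional state thus roughly squares the lower bound on the menu, and with sixteen states more than $\eps^{-340}$ contracts can be needed for small $\eps$. In this construction every type is detectable by a single bet, and an infinite menu leaves every type exactly zero rent. The entire loss comes from the finiteness of the menu.

Both lower bounds are proved for the sale of one good to a buyer with a uniformly distributed value, with the state revealed after the sale. They apply to a seller who cares only about expected revenue, and who may exclude types and allocate the good at random. They also imply that, with a menu of any size, payments must be comparably large. These are worst-case results, and we make no claim about generic beliefs.

Robert (1991) and Demougin and Garvie (1991) showed that limited liability or risk aversion can prevent surplus extraction. We know of no earlier rates for the menus or payments needed in the theorem of McAfee and Reny (1992). Menu size as a measure of complexity is due to Hart and Nisan (2019). For two goods with values in $[0,1]$ they show that $O(\eps^{-4})$ options come within $\eps$ of optimal revenue for every distribution, and Gonczarowski (2018) proves a lower bound of order $\eps^{-1/4}$. Like Gonczarowski, we count options by bounding the set of types that one option can serve. Our main construction borrows the idea of a chain of powers from the standard examples for semidefinite error bounds (Sturm, 2000) and for the {\L}ojasiewicz inequality (see Basu and Mohammad-Nezhad, 2024, Example 1). The work here lies in fitting such a chain into a single curve of beliefs on which every type is detectable, and in making it constrain menus when payments are unlimited.

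Section 2 collects two tools, and section 3 describes the model. Section 4 treats three and four states. Section 5 gives the bounds for piecewise polynomial beliefs, and section 6 discusses what remains open. An algebraic estimate is proved in the appendix.

\section{Preliminaries}

We write $X\lesssim Y$ if $X\leq CY$ for a constant $C>0$ that may depend on the belief and value functions, but not on $\eps$, the mechanism, or the types under consideration. We write $X\asymp Y$ if also $Y\lesssim X$. Norms are Euclidean, and $f^-=\max\{-f,0\}$.

The first tool is a form of the scaling argument in Lemma 1 of Lopomo, Rigotti, and Shannon (2021).

\begin{lemma}\label{scale}
Let $f,g$ be continuous on $[0,1]$, with $g\geq0$ and $f(t)=g(t)=0$. Suppose $f(s)>0$ whenever $s\neq t$ and $g(s)=0$. If for some $m$ the function $f+mg$ is positive at all $s\neq t$ near $t$, then for large $m$ it is positive at all $s\neq t$. The same holds with ``nonnegative'' in place of ``positive.''
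\end{lemma}

\begin{proof}
Let $O$ be an open neighborhood of $t$ on which the inequality holds. Increasing $m$ preserves it there. On the compact set $\{s\notin O: f(s)\leq0\}$, $g$ is bounded away from zero, so $f+mg>0$ for large $m$. At all remaining points $f>0$.
\end{proof}

The second is the bihomogeneous B\'ezout theorem, which is needed only in the appendix. See Morgan and Sommese (1987).

\begin{theorem}\label{bezout}
A system of $p+p'$ polynomial equations on $\Cx^p\times\Cx^{p'}$, each of degree at most $d$ in the first group of variables and at most $d'$ in the second, has at most $\binom{p+p'}{p}d^{p}(d')^{p'}$ isolated solutions.
\end{theorem}

\section{Set-up and Measures of Complexity}

The set of types is $T=[0,1]$ and the set of states is $S=\{1,\ldots,n\}$. Type $t$ has value $v(t)\in\R$ and belief $\pi(t)\in\Delta(S)$, both continuous in $t$. A contract is a vector of payments $c\in\R^n$, and leaves type $t$ the surplus $v(t)-\pi(t)\cdot c$. Let $V$ be the space of expected cost functions $t\mapsto\pi(t)\cdot c$. For $\mu\in\Delta(T)$, write $\pi(\mu)=\int\pi\,d\mu$ and $v(\mu)=\int v\,d\mu$.

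\begin{definition}
\emph{Probabilistic independence} holds if $\pi(\mu)=\pi(t)$ implies $\mu=\delta_t$. A type $t$ is \emph{detectable} if some $g\in V$ vanishes at $t$ and is positive elsewhere. The value $v$ \emph{can be fully extracted} if for each $t$ there is $f\in V$ with $f\geq v$ and $f(t)=v(t)$. It is \emph{$K$-Lipschitz in beliefs} if $|v(s)-v(t)|\leq K\Vert\pi(s)-\pi(t)\Vert$ for all $s,t$.
\end{definition}

\noindent{\bf Note:} If every type is detectable then probabilistic independence holds, as one sees by integrating $g$ against $\mu$.

\noindent{\bf Note:} Any continuous curve $\Gamma:T\to\R^{n-1}$ defines beliefs. For small $\rho>0$, set $\pi_i=1/n+\rho\Gamma_i$ for $i<n$ and $\pi_n=1/n-\rho\sum_i\Gamma_i$. Then $V$ consists of the affine functions of $\Gamma(t)$. We describe our examples by giving $\Gamma$.

\begin{definition}
$N(\eps)$ is the least $N$ for which there are contracts $c_1,\ldots,c_N$ with
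\[
0\leq\max_j\,\{v(t)-\pi(t)\cdot c_j\}\leq\eps\qquad\forall t\in T .
\]
\end{definition}

Under probabilistic independence $N(\eps)$ is finite, by McAfee and Reny (1992). We prove upper bounds for $N(\eps)$, and lower bounds for an easier problem. Suppose a good is worth $v(t)=t$ to a buyer whose type is uniformly distributed, and the state is revealed after the good is allocated. An \emph{option} is a pair $(q,c)$, consisting of a probability of sale and a contract.

\begin{definition}
A \emph{mechanism} measurably assigns an option $(q(t),c(t))$ to each type, so that for all $s,t\in T$,
\[
U(t):=q(t)t-\pi(t)\cdot c(t)\ \geq\ \max\{0,\ q(s)t-\pi(t)\cdot c(s)\}.
\]
Its \emph{size} is the number of distinct options it uses. Its \emph{loss} is
\[
\int_0^1\big(t-\pi(t)\cdot c(t)\big)\,dt=\int_0^1\big(U(t)+(1-q(t))t\big)\,dt .
\]
$M(\eps)$ is the least size of a mechanism with loss at most $\eps$. $B(\eps)$ is the infimum of the numbers $b$ for which some mechanism, of any size, has loss at most $\eps$ and all payments in $[-b,b]$.
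\end{definition}

For $v(t)=t$ we have $M(\eps)\leq N(\eps)$. The next lemma turns lower bounds on menus into lower bounds on payments. It uses the standard device of discounting all prices, as in Hart and Nisan (2019).

\begin{lemma}\label{pay}
If $\pi$ is Lipschitz, then $1+B(\eps)\gtrsim\eps^2M(4\eps)$ for $\eps\in(0,1)$.
\end{lemma}

\begin{proof}
Take a mechanism with loss at most $\eps$ and payments in $[-b,b]$, and let $p(t)=\pi(t)\cdot c(t)\leq1$. The payoff from each of its options is $L$-Lipschitz in the type, with $L\lesssim1+b$, and hence so is $U$. Divide $T$ into $\lceil2L/\eps^2\rceil$ equal intervals. From each, keep the option of one type whose probability of sale is within $\eps$ of the supremum over that interval. For any $t$ in the interval this option yields a payoff in $[U(t)-\eps^2,U(t)]$, and so an expected payment of at least $p(t)-\eps$.

Offer these options and $(0,0)$, with all payments multiplied by $1-\eps$. If type $t$ chooses an option whose undiscounted expected payment is $p'$, then
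\[
U(t)+\eps p'\geq U(t)-\eps^2+\eps(p(t)-\eps).
\]
Thus $p'\geq p(t)-2\eps$, and $(1-\eps)p'\geq p(t)-3\eps$. The new mechanism has loss at most $4\eps$.
\end{proof}

\section{Geometry and Small State Spaces}

With three states, beliefs lie on a convex plane curve, and any interval of types can be cut off by a chord. This gives a bound that does not depend on the shape of the curve.

\begin{theorem}\label{three}
Let $n=3$. If probabilistic independence holds and $v$ is $K$-Lipschitz in beliefs, $K>0$, then $N(\eps)\leq\lceil13K/\eps\rceil$ for all $\eps>0$.
\end{theorem}

\begin{proof}
By probabilistic independence, $\pi$ is injective and each belief is an extreme point of $\mathcal C=\mathrm{co}\,\pi(T)$. So $\pi$ traces an arc of the boundary of the planar convex body $\mathcal C$. Its length is at most $3\sqrt2$, the perimeter of $\Delta(S)$. Let $\delta=\eps/3$, and divide $T$ into at most $\lceil13K/\eps\rceil$ nondegenerate closed intervals whose images have length at most $\delta/K$.

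Fix such an interval $J$. The endpoints of $\pi(J)$ are extreme, so the line through them meets $\mathcal C$ exactly in the chord joining them. The arc $\pi(J)$ lies on one side of this line, and the rest of the boundary lies weakly on the other. Choose an affine function $\ell$ that vanishes on the line and whose minimum over $\pi(J)$ is $-1$, attained at $\pi(t_J)$. For $s\notin J$, the segment from $\pi(t_J)$ to $\pi(s)$ meets the chord after a fraction $1/(1+\ell(\pi(s)))$ of its length. Every point of the chord is within $\delta/K$ of $\pi(t_J)$, so
\[
v(s)-v(t_J)\leq K\Vert\pi(s)-\pi(t_J)\Vert\leq\delta\big(1+\ell(\pi(s))\big).
\]
The contract with expected cost $v(t_J)-\delta+\delta\ell(\pi(s))$ therefore leaves at most $2\delta$ to each $s\notin J$. It leaves between $0$ and $3\delta$ to each $s\in J$. One such contract for each interval gives the required menu.
\end{proof}

\noindent{\bf Note:} As a bound valid for all $v$, this has the right order. Take $\Gamma(t)=(t,t^2)$, and let $v(t)$ be the distance from $t$ to the nearest multiple of $4\eps$. A contract accepted at a zero of $v$ must cost at least $\eps$ at the two adjacent peaks, so its expected cost has a local minimum between them. A nonconstant quadratic has at most one, so $N(\eps)\geq1/(4\eps)-2$.

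With four states, an interval of types can lie very close to a surface swept out by chords between other types. Separating these types from the chords requires a large bet, and the expected cost of that bet is so sharply curved that few types accept it. The next example has this structure.

\noindent{\bf Example 1:} Let $\varphi$ be a $C^\infty$ convex function on $[0,1]$ with $\varphi(0)=0$ and $\varphi>0$ elsewhere, so that $\varphi$ is increasing. Set
\[
a(t)=t-\frac{t^2}{4},\qquad w(t)=\Big(t-\frac12\Big)^2(1-t),\qquad\Phi(a,w)=w^2+\frac{\varphi(w)^2}{1+a},
\]
and let $\Gamma(t)=\big(a(t),w(t),\Phi(a(t),w(t))\big)$. Since $a'\geq1/2$, the value $v(t)=t$ is Lipschitz in beliefs.

The function $y^2/(1+a)$ is convex, and is increasing in $y\geq0$. Hence both terms of $\Phi$ are convex on $[0,1]^2$. The first has positive second derivative in every direction in which $w$ varies. The second has positive second derivative in $a$ wherever $w>0$.

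Fix $t$, and let $g\in V$ be $\Phi$ minus its tangent plane at $(a(t),w(t))$, evaluated along the curve. If $w(t)>0$, then $g(t)=0$, $g>0$ elsewhere, and $g''(t)>0$. If $w(t)=0$, then $g\geq0$ vanishes only at the types $1/2$ and $1$, which are distinguished by $a$. In either case $\pi(\mu)=\pi(t)$ forces $\mu=\delta_t$, so probabilistic independence holds.

When $w(t)>0$, choose an affine function $f$ of $a$ that agrees with $v$ to first order at $t$. Lemma \ref{scale}, applied to $f-v$ and $g$, gives a contract leaving zero surplus to $t$ and positive surplus to no one. Offering all these contracts, and excluding the types $1/2$ and $1$, gives a mechanism with zero loss.\hfill$\diamondsuit$

\begin{theorem}\label{four}
Let $F:(0,1]\to[1,\infty)$ be nonincreasing. There are $C^\infty$ beliefs on four states such that probabilistic independence holds, $v(t)=t$ is Lipschitz in beliefs, some mechanism has zero loss, and for all sufficiently small $\eps$,
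\[
M(\eps)\geq F(\eps)\qquad\mbox{and}\qquad B(\eps)\geq F(\eps).
\]
\end{theorem}

\begin{proof}
We use Example 1, and choose $\varphi$ at the end. For small $x>0$, the equation $w(t)=x^2$ has three solutions, each analytic in $x$ near $0$:
\[
t_1=\tfrac12-\sqrt2\,x+O(x^2),\quad t_2=\tfrac12+\sqrt2\,x+O(x^2),\quad t_3=1-4x^2+O(x^4).
\]
Define $m=m(x)$ by $a(t_2)=(1-m)a(t_1)+ma(t_3)$. Then $|t_1'|\asymp|t_2'|\asymp1$ and $|t_3'|\asymp m\asymp x$. For a function $h$ on $T$, set
\[
\Delta_xh=(1-m)h(t_1)+mh(t_3)-h(t_2).
\]
This vanishes for $h=1,a,w,w^2$. As functions of $a$, both $t=2-2\sqrt{1-a}$ and $1/(1+a)$ have second derivatives between two positive constants on $a(T)=[0,3/4]$. So for some $\kappa>0$ and all small $x$,
\begin{equation}\label{gap}
\Delta_xv\geq\kappa x\qquad\mbox{and}\qquad0\leq\Delta_x\Phi\lesssim x\,\varphi(x^2)^2 .
\end{equation}

Take a mechanism with loss at most $\eps$, and let
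\[
W(x)=U(t_1)+U(t_2)+mU(t_3)+1-q(t_2).
\]
Changing variables in each term shows that the integral of $W$ over a fixed interval of small $x$ is $\lesssim\eps$. Let $\xi=C_1\sqrt\eps$, and call $x\in[\xi,2\xi]$ \emph{good} if $W(x)\leq\kappa\xi/4$. If the constant $C_1$ is large enough, Markov's inequality shows that the good points have measure at least $\xi/2$. For small $\eps$, each good point has $q(t_2)\geq1/2$ and $U(t_2)\leq1$.

Fix an option assigned to $t_2(x)$ for some good $x$. Its payoff, as a function of the type, has the form
\[
u=qv-\beta_0-\beta_1a-\beta_2w-\gamma\Phi .
\]
Since $u\leq U$ and $u(t_2)\geq0$, we have $\Delta_xu\leq\kappa\xi/4$. By (\ref{gap}), $\gamma\Delta_x\Phi\geq\kappa\xi/4$. Hence $\gamma>0$ and $1/\gamma\lesssim\eta$, where $\eta=\varphi(4\xi^2)^2$. Now
\[
w^2+\frac{\beta_0+\beta_1a+\beta_2w}{\gamma}=\frac{qv-u}{\gamma}-\frac{\varphi(w)^2}{1+a}.
\]
The left side is a monic polynomial of degree six in $t$. If $x'$ is good and $t_2(x')$ receives this option, the right side at $t_2(x')$ has absolute value $\lesssim\eta$. Then $t_2(x')$ is within distance $\lesssim\eta^{1/6}$ of one of six complex roots. Each option thus accounts for a set of good points of measure $\lesssim\eta^{1/6}$, and
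\[
M(\eps)\gtrsim\xi\,\varphi(4\xi^2)^{-1/3}.
\]

The function $\psi(w)=w^3F(w^2)^{-3}$ is positive and nondecreasing on $(0,1]$. Summing bump functions with rapidly decreasing weights gives a $C^\infty$ function $\chi$ on $[0,1]$ with $0<\chi\leq\psi$ on $(0,1]$. Let $\varphi(w)=\int_0^w(w-y)\chi(y)\,dy\leq\psi(w)$. For small $\eps$ we have $16\xi^4\leq\eps$, so $M(\eps)\gtrsim F(\eps)/\xi$, which gives $M(\eps)\geq F(\eps)$. To obtain both inequalities, apply this with $\eps^{-3}F(\eps/4)$ in place of $F(\eps)$ and use Lemma \ref{pay}.
\end{proof}

\section{Polynomial Pieces and Large State Spaces}

Call beliefs \emph{piecewise polynomial of degree $D$} if $T$ is a finite union of closed intervals on each of which the coordinates of $\pi$ are polynomials of degree at most $D$. This rules out the flatness used in Example 1. We first show that menus then have polynomial size, and afterwards that the degree of this polynomial can be exponential in $n$.

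The upper bound rests on a quantitative form of probabilistic independence, which is proved in the appendix.

\begin{lemma}\label{loj}
Let beliefs be piecewise polynomial of degree $D\geq2$ and satisfy probabilistic independence. Let $Q=(30D)^{n+2}$. Then for all $t\in T$ and $\mu\in\Delta(T)$,
\[
\int|s-t|\,\mu(ds)\lesssim\Vert\pi(\mu)-\pi(t)\Vert^{1/Q}.
\]
\end{lemma}

\begin{theorem}\label{upper}
Under the assumptions of Lemma \ref{loj}, if $v$ is Lipschitz on $T$, then $N(\eps)\lesssim\eps^{-Q}$ for $\eps\in(0,1)$. The contracts can be chosen with norm $\lesssim\eps^{1-Q}$.
\end{theorem}

\begin{proof}
By Lemma \ref{loj}, there is $C>0$ with $v(\mu)-v(t)\leq C\Vert\pi(\mu)-\pi(t)\Vert^{1/Q}$ for all $\mu$ and $t$. Let $L=C(\eps/2C)^{1-Q}$. For every $d\geq0$, either $Cd^{1/Q}\leq\eps/2$ or $Cd^{1/Q}\leq Ld$. Fix $t$. The pairs $(\pi(\mu),v(\mu))$ form a compact convex set, so the minimax theorem gives
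\begin{align*}
\max_{\Vert z\Vert\leq L}\min_\mu\big\{(\pi(\mu)&-\pi(t))\cdot z-v(\mu)+v(t)\big\}\\
&=\min_\mu\big\{L\Vert\pi(\mu)-\pi(t)\Vert-v(\mu)+v(t)\big\}\geq-\eps/2 .
\end{align*}
Take a maximizing $z$ and add the constant payment $v(t)-\pi(t)\cdot z-\eps/2$. The resulting contract leaves $\eps/2$ to type $t$ and at most $\eps$ to every type. Its surplus has Lipschitz constant $\lesssim L$, so it is acceptable to all types within a distance $\gtrsim\eps/L\asymp\eps^Q$ of $t$. Offer these contracts for a grid of types with that spacing.
\end{proof}

For the lower bound we replace the flat function of Example 1 by a chain of arcs, each using one additional state. A bet of size $\lambda$ in one direction would give a rent to the types on the next arc. To prevent this, the seller must add a bet of order $\lambda^{(D+1)/2}$ in the next direction, and so on down the chain. The last bet determines the curvature of the contract for the types it was meant to serve.

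\noindent{\bf Example 2:} Let $D\geq2$ and $k=n-6\geq1$. Denote the basis vectors of $\R^{n-1}$ by $A_1,A_2,H_0,H_1,H_2,E_1,\ldots,E_k$, and the corresponding coordinates by $a,b,h_0,h_1,h_2,e_1,\ldots,e_k$. Set $E_{k+1}=H_2$ and
\begin{gather*}
P(a)=aA_1+a^2A_2,\qquad\bar P=\int_1^2P(a)\,da=\tfrac32A_1+\tfrac73A_2,\\
R(y)=H_0+yH_1+y^2H_2,\\
\Lambda(x)=(1-x)^2H_0+x(1-x)H_1+x^2H_2+x(2-x)\bar P-x^DE_1 .
\end{gather*}
The curve $\Gamma$ runs through the following $2k+3$ arcs in order. On all but the first, the parameter increases from $0$ to $1$.
\begin{itemize}
\item[(i)] The \emph{low arc} $\Lambda(x)$, with $x$ decreasing from $1/3$ to $0$.
\item[(ii)] The \emph{twin arc} $R(y)$.
\item[(iii)] The \emph{bridge} $P(u)+(1-u)R(1)$.
\item[(iv)] The \emph{anchor} $P(1+u)$.
\item[(v)] For $j=1,\ldots,k$, the \emph{link} $P(j+1)-uE_j+u^DE_{j+1}$, followed when $j<k$ by the \emph{bridge} $P(j+1+u)+(1-u)(E_{j+1}-E_j)$.
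\end{itemize}
Each arc occupies an interval of types of length $\tau=1/(2k+3)$, on which its parameter is affine in $t$. Each begins where the previous one ends. So beliefs are continuous and piecewise polynomial of degree $D$.

Call $R(y)$, with $y=x/(1-x)$, the \emph{twin} of $\Lambda(x)$. Then
\begin{equation}\label{mix}
\Lambda(x)=(1-x)^2R(y)+x(2-x)\bar P-x^DE_1 .
\end{equation}
The first two weights sum to one. Apart from the last term, the belief of a low type is therefore an average of the beliefs of types with higher values.\hfill$\diamondsuit$

We first check that nothing in this example obstructs an infinite menu.

\begin{lemma}\label{det}
In Example 2 every type is detectable, and $v(t)=t$ is Lipschitz in beliefs and can be fully extracted.
\end{lemma}

\begin{proof}
We regard the coordinates of $\Gamma$ as elements of $V$. The derivative of $a$ is nonzero throughout the low arc, the bridges, and the anchor. On the twin arc and the links, $a$ is constant and the velocity of $\Gamma$ is nonzero. Every corner joins an arc of one kind to an arc of the other, except $P(1)$, where the tangents are $P'(1)-R(1)$ and $P'(1)$. So the two tangents at each corner are linearly independent. Note also that $b>a^2$ on the low arc for $x>0$, while $b=a^2$ for all types $t\geq\tau$.

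First let $t\geq\tau$ and $a_0=a(t)$. The function
\[
g=b-2a_0a+a_0^2=(b-a^2)+(a-a_0)^2
\]
is a nonnegative element of $V$. It vanishes only at $t$, unless $t$ is on the twin arc or a link, in which case it vanishes exactly on that arc. In that case let $u$ be the parameter of the arc, and $u_0$ its value at $t$. The restrictions of $V$ to the arc include $1$, $u$, and $u^d$, where $d$ is $2$ or $D$. If $0<u_0<1$, choose $f\in V$ equal on the arc to $u^d$ minus its tangent line at $u_0$. If $u_0\in\{0,1\}$, choose $f\in V$ equal on the arc to $|u-u_0|$. Adding a suitable multiple of $a-a_0$, which vanishes on the arc, makes $f$ positive near $t$ on the adjacent arc as well, if there is one. In both cases Lemma \ref{scale} shows that $t$ is detectable.

Now let $t$ be the low type with parameter $x_0\in(0,1/3]$, and set
\begin{align*}
g&=x_0^2h_0-2x_0(1-x_0)h_1+(1-x_0)^2h_2,\\
\ell&=-x_0h_0+(1-2x_0)h_1+(1-x_0)h_2 .
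\end{align*}
The function $g$ equals $(x-x_0)^2$ on the low arc, $((1-x_0)y-x_0)^2$ on the twin arc, $(1-u)(1-2x_0)^2$ on the first bridge, and $(1-x_0)^2u^D$ on link $k$. On the remaining interval $Z$, from the start of the anchor to the start of link $k$, we have $h_0=h_1=h_2=0$. So $g\geq0$, and its zeros are $t$, the twin of $t$, and $Z$. The function $\ell$ equals $x-x_0$ on the low arc, and vanishes at the twin of $t$ and on $Z$.

Let $\beta_1=1$. For $j=1,\ldots,k-1$ in turn, choose $\beta_{j+1}$ so large that $x_0^D-\beta_ju+\beta_{j+1}u^D>0$ on $[0,1]$. Set
\[
f=x_0^D+Dx_0^{D-1}\ell+\sum_{j=1}^k\beta_je_j .
\]
Then $f=x_0^D>0$ at the twin of $t$, on the anchor, and at the start of every link. It is positive on links $1,\ldots,k-1$ by the choice of the $\beta_j$. On the bridges following them it is affine in $u$ and positive at both ends. So $f>0$ on $Z$. On the low arc, $f=x_0^D+Dx_0^{D-1}(x-x_0)-x^D$, which is $O((x-x_0)^2)$. Lemma \ref{scale} again shows that $t$ is detectable.

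In particular $\Gamma$ is injective. Since it has nonzero velocity and independent tangents at its corners, $|s-t|\lesssim\Vert\Gamma(s)-\Gamma(t)\Vert$. So $v$ is Lipschitz in beliefs.

Finally, for each $t$ there is $f\in V$ with $f(t)=v(t)$ and $f\geq v$ near $t$. At a corner this follows from the independence of the tangents. Elsewhere we can take $f=v$ near $t$, because the parameter of each arc is, up to a constant, one of $h_1+h_2$, $h_1$, $a$, or $-e_j$. Apply Lemma \ref{scale} to $f-v$ and a function detecting $t$. This shows that $v$ can be fully extracted.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $D\geq2$ and $n\geq7$, and set
\[
\theta=\frac{D+1}{2},\qquad\alpha=\frac{(D-1)(\theta^{n-6}-1)}{6}-\frac12 .
\]
There are piecewise polynomial beliefs of degree $D$ on $n$ states such that every type is detectable, $v(t)=t$ is Lipschitz in beliefs and can be fully extracted, and for all sufficiently small $\eps$,
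\[
M(\eps)\gtrsim\eps^{-\alpha}\qquad\mbox{and}\qquad1+B(\eps)\gtrsim\eps^{2-\alpha}.
\]
\end{theorem}

\begin{proof}
Take the beliefs of Example 2. By Lemmas \ref{pay} and \ref{det}, only the bound on $M(\eps)$ remains. Fix a mechanism with loss at most $\eps$. Below, $\eps$ is small enough in a way that depends only on $n$ and $D$. On each arc after the first, the integral of $U$ with respect to the parameter is at most $\eps/\tau$.

Let $\xi=4\sqrt\eps/\tau$. Call $x\in[\xi,2\xi]$ \emph{good} if the low type with parameter $x$ has $q\geq1/2$, and its twin has $U\leq\tau\xi/4$. These low types have values at least $\tau/2$, so the first condition fails on a set of measure $\lesssim\eps$. Since $dy/dx\geq1$, the second fails on a set of measure at most $4\eps/(\tau^2\xi)=\xi/4$. The good points therefore have measure at least $\xi/2$.

Fix an option $(q,c)$ assigned to some good point. We bound the measure of the low types that receive it. Let $f_0$ be an affine function on $\R^{n-1}$ with $f_0(\Gamma(t))=\pi(t)\cdot c-q\tau$. Incentive compatibility gives
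\[
f_0(\Gamma(t))\geq q(t-\tau)-U(t)\qquad\forall t\in T .
\]
On the anchor $q(t-\tau)\geq\tau$, so averaging over it gives $f_0(\bar P)\geq\tau-\eps/\tau\geq\tau/2$. Let $f=f_0/f_0(\bar P)$. Then
\begin{equation}\label{ic}
f(\bar P)=1\qquad\mbox{and}\qquad f(\Gamma(t))\geq-2U(t)/\tau\quad\forall t\geq\tau .
\end{equation}
In particular, on each arc after the first,
\begin{equation}\label{neg}
\int_0^1f^-\,du\leq2\eps/\tau^2\leq1 .
\end{equation}
Set $\lambda_j=f(E_j)-f(0)$ for $j=1,\ldots,k+1$, and let $p(a)=f(P(a))$ and $r(y)=f(R(y))$. Both $p$ and $r$ have degree at most two, and the coefficient of $y^2$ in $r$ is $\lambda_{k+1}$. By (\ref{ic}) and (\ref{neg}), $\int_1^2|p|\leq3$. All norms on the quadratics are equivalent, so $|p|\leq C_0$ on $[0,k+1]$, where $C_0$ depends only on $k$.

A low type receiving the option has value at most $\tau$ and a nonnegative payoff, so $f(\Lambda(x))\leq0$. By (\ref{mix}), this says
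\begin{equation}\label{ir}
(1-x)^2r(y)+x(2-x)\leq\lambda_1x^D,\qquad y=\frac{x}{1-x}.
\end{equation}
At a good point, (\ref{ic}) gives $r(y)\geq-\xi/2$. The left side of (\ref{ir}) is then at least $\xi/2$, so
\begin{equation}\label{first}
\lambda_1\geq2^{-D-1}\xi^{1-D}.
\end{equation}

Next we follow the chain. On link $j$, $f=p(j+1)-\lambda_ju+\lambda_{j+1}u^D$. Suppose $\lambda_j$ is so large that $\sigma=\sqrt{6/\lambda_j}$ satisfies $\sigma\leq1$ and $C_0\sigma\leq1$. Integrating over $[0,\sigma]$ and using (\ref{neg}),
\[
-1\leq C_0\sigma-3+\frac{\lambda_{j+1}\sigma^{D+1}}{D+1}.
\]
Hence $\lambda_{j+1}\geq\sigma^{-D-1}=(\lambda_j/6)^\theta$. By (\ref{first}) and induction, every $\lambda_j$ is large enough for this step when $\eps$ is small. Therefore
\begin{equation}\label{last}
\lambda_{k+1}\gtrsim\lambda_1^{\theta^k}.
\end{equation}

Since $x^D\leq(1-x)^2$ on the low arc, (\ref{ir}) shows that the twin of every low type receiving the option lies in
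\[
J=\{y\in[0,1]:r(y)\leq\lambda_1\}.
\]
As $r$ is convex, $J$ is an interval $[y_0,y_1]$, and $\lambda_1-r(y)\geq\lambda_{k+1}(y-y_0)(y_1-y)$ on $J$. Using (\ref{neg}) on the twin arc,
\[
\frac{\lambda_{k+1}|J|^3}{6}\leq\int_J(\lambda_1-r)\,dy\leq\lambda_1+1\leq2\lambda_1 .
\]
By (\ref{first}) and (\ref{last}), $|J|\lesssim\xi^{(D-1)(\theta^k-1)/3}$. The good points receiving this option have measure at most $|J|$. All the good points together have measure at least $\xi/2$, so the number of options is
\[
\gtrsim\xi^{1-(D-1)(\theta^k-1)/3}\asymp\eps^{-\alpha}.\qedhere
\]
\end{proof}

\noindent{\bf Note:} For $N(\eps)$ the same lower bound holds with $\theta$ replaced by $D$. If $U\leq\eps$ everywhere, then (\ref{ic}) gives $f\geq-1$ on each link. Evaluating at $u=(C_0+2)/\lambda_j$ yields $\lambda_{j+1}\gtrsim\lambda_j^D$, and the rest of the proof is unchanged.

\section{Discussion}

Theorem \ref{four} shows that the finite-menu theorems of McAfee and Reny (1992) and Lopomo, Rigotti, and Shannon (2021) cannot be supplied with a rate under their assumptions. Adding smoothness does not help, and neither does allowing the constant to depend on the beliefs. By Theorem \ref{three}, four is the least number of states for which this happens with values that are Lipschitz in beliefs.

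For piecewise polynomial beliefs, let $\alpha^*(n,D)$ be the supremum of
\[
\limsup_{\eps\to0}\frac{\log M(\eps)}{\log(1/\eps)}
\]
over all such beliefs of degree $D\geq2$ on $n$ states that satisfy probabilistic independence. Theorems \ref{upper} and \ref{main} give
\[
\frac{D+1}{2}\leq\liminf_{n\to\infty}\alpha^*(n,D)^{1/n}\leq\limsup_{n\to\infty}\alpha^*(n,D)^{1/n}\leq30D .
\]
This has an interpretation in terms of information. Lopomo, Rigotti, and Shannon point out that a finite menu reveals the type only up to a finite partition. Theorem \ref{main} shows how fine that partition may have to be. About $\log_2(1/\eps)$ bits describe the buyer's value to within $\eps$, but naming an option in a mechanism with loss $\eps$ can take $\alpha$ times as many. The additional precision is needed to match the bet to the buyer's belief.

We have not determined the exact growth rate of $\alpha^*(n,D)$. In addition, the curve in Example 2 has corners, and we do not know whether the exponent can be exponential in $n$ when beliefs are given by a single polynomial of degree $O(n)$ on all of $[0,1]$.

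\section{Appendix}

Lemma \ref{loj} is an effective {\L}ojasiewicz inequality. The general theorem of Basu and Mohammad-Nezhad (2024) gives the exponent $(8d)^{2(r+7)}$ for polynomials of degree $d$ in $r$ variables. Applied directly, it would give a base of order $D^4$ here. We obtain a base of order $D$ by using the low degree of our polynomials in the weights of $\mu$.

\begin{lemma}\label{comp}
Let $Z\subseteq\Cx^p\times\Cx^{p'}$ be the common zero set of polynomials of degree at most $d\geq1$ in the first group of variables and at most $d'\geq1$ in the second. Then $Z$ has at most $(p+p'+1)2^{p+p'}d^p(d')^{p'}$ irreducible components.
\end{lemma}

\begin{proof}
Fix $e\in\{0,\ldots,p+p'\}$, and let $Z'\supseteq Z$ be the zero set of $p+p'-e$ generic linear combinations of the polynomials. By Bertini's theorem, $Z'\setminus Z$ is empty or of pure dimension $e$; see Sommese and Wampler (2005, Chapter 13). So each $e$-dimensional component of $Z$ is a component of $Z'$. A generic affine subspace of codimension $e$ meets each of these components in a nonempty finite set that avoids the other components of $Z'$. This gives distinct isolated solutions of a system of $p+p'$ equations with the stated degrees. Apply Theorem \ref{bezout} and sum over $e$.
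\end{proof}

\noindent{\bf Proof of Lemma \ref{loj}:} The curve $s\mapsto(\pi(s),(s-t)^2)$ lies in an affine space of dimension $n$. By Carath\'eodory's theorem, we can replace $\mu$ by $\sum_{i=0}^nm_i\delta_{s_i}$ without changing $\pi(\mu)$ or $\int(s-t)^2\mu(ds)$. Fix the polynomial pieces containing $s_0,\ldots,s_n,t$; there are finitely many choices. Then $x=(m,s,t)$ ranges over a polytope $X$, the product of a simplex and a box. On $X$,
\[
G_0=\Big\Vert\sum_im_i\pi(s_i)-\pi(t)\Big\Vert^2\qquad\mbox{and}\qquad G_1=\sum_im_i(s_i-t)^2
\]
are polynomials of degree at most $2$ in $m$ and at most $2D$ in $(s,t)$. By probabilistic independence, $G_0=0$ implies $G_1=0$. By the Cauchy--Schwarz inequality, it suffices to show that $G_1\lesssim G_0^{1/Q}$ on $X$.

This is immediate unless $G_0$ takes arbitrarily small positive values. In that case $\omega(\delta)=\max\{G_1(x):x\in X,\ G_0(x)=\delta\}$ is defined for all small $\delta>0$, and tends to zero with $\delta$ by compactness. We must show that $\omega(\delta)^Q\lesssim\delta$. The function $\omega$ is semialgebraic, so on some interval $(0,\delta_0)$ it is analytic and satisfies $\Psi(\delta,\omega(\delta))=0$ for an irreducible complex polynomial $\Psi$. We claim that $\Psi$ has degree at most $Q$ in its second variable.

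The polynomial $G_0$ has finitely many critical values on the affine hull of each face of $X$. So for small $\delta$, a maximizer defining $\omega(\delta)$ satisfies $\nabla G_1=\lambda\nabla G_0$ for some $\lambda$, with gradients taken along the face containing it in its relative interior. Fix a face that occurs for infinitely many $\delta$. Let $Z$ be the set of complex solutions $(x,\lambda)$ of these equations, with $x$ in the complexified affine hull of the face. Its image $Y\subseteq\Cx^2$ under $(G_0,G_1)$ is constructible, by Chevalley's theorem. Since $Y$ contains infinitely many points of the irreducible curve $\{\Psi=0\}$, it contains all but finitely many.

For $\delta\in\Cx$, let $Z_\delta=Z\cap\{G_0=\delta\}$. Along the smooth part of each irreducible component of $Z_\delta$ we have $dG_1=\lambda\,dG_0=0$, so $G_1$ is constant on that component. The equations of $Z_\delta$ have degree at most $3$ in the free weights and $\lambda$, which are at most $n+1$ variables. They have degree at most $2D$ in the other variables, of which there are at most $n+2$. By Lemma \ref{comp}, the number of points of $Y$ with first coordinate $\delta$ is at most
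\[
(2n+4)\,2^{2n+3}\,3^{n+1}(2D)^{n+2}=\frac{n+2}{3}(24D)^{n+2}\leq Q .
\]
For all but finitely many $\delta$, the polynomial $\Psi(\delta,\cdot)$ has full degree and distinct roots, all of which give points of $Y$. This proves the claim.

Since $\Psi$ is irreducible and vanishes at a point with $\delta\neq0$, it is not divisible by $\delta$. So $\Psi(0,\cdot)$ is a nonzero polynomial of degree at most $Q$. For small $\delta$, it follows that
\[
\omega(\delta)^Q\lesssim|\Psi(0,\omega(\delta))|=|\Psi(0,\omega(\delta))-\Psi(\delta,\omega(\delta))|\lesssim\delta .
\]
This completes the proof.\qed

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{.06in}

Basu, S., and A. Mohammad-Nezhad (2024): ``Improved Effective {\L}ojasiewicz Inequality and Applications,'' \emph{Forum of Mathematics, Sigma}, 12; arXiv:2211.10034.

Cr\'emer, J., and R. McLean (1985): ``Optimal Selling Strategies under Uncertainty for a Discriminating Monopolist when Demands Are Interdependent,'' \emph{Econometrica}, 53, 345--361.

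Cr\'emer, J., and R. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56, 1247--1257.

Demougin, D., and D. Garvie (1991): ``Contractual Design with Correlated Information under Limited Liability,'' \emph{RAND Journal of Economics}, 22, 477--489.

Gonczarowski, Y. (2018): ``Bounding the Menu-Size of Approximately Optimal Auctions via Optimal-Transport Duality,'' \emph{Proceedings of STOC}; arXiv:1708.08907.

Hart, S., and N. Nisan (2019): ``Selling Multiple Correlated Goods: Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029.

Lopomo, G., L. Rigotti, and C. Shannon (2021): ``Detectability, Duality, and Surplus Extraction,'' arXiv:1905.12788, version of August 2021.

McAfee, R. P., and P. Reny (1992): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60, 395--421.

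Morgan, A., and A. Sommese (1987): ``A Homotopy for Solving General Polynomial Systems that Respects $m$-Homogeneous Structures,'' \emph{Applied Mathematics and Computation}, 24, 101--113.

Robert, J. (1991): ``Continuity in Auction Design,'' \emph{Journal of Economic Theory}, 55, 169--179.

Sommese, A., and C. Wampler (2005): \emph{The Numerical Solution of Systems of Polynomials Arising in Engineering and Science}, World Scientific.

Sturm, J. (2000): ``Error Bounds for Linear Matrix Inequalities,'' \emph{SIAM Journal on Optimization}, 10, 1228--1248.

\endgroup

\end{document}
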